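# The Minimax Sample Complexity of Nonmonotone Stochastic Generalized Equations under a Moment Condition

Claude

*Autonomous unpublished manuscript*

We determine how many samples any method needs to solve a stochastic generalized equation approximately on the unit ball of $\mathbb R^m$. The random mapping is upper semicontinuous with convex compact values, and its envelope has $p$th moment at most $\sigma^p$, where $1<p\le2$. No monotonicity is assumed. Accuracy is measured as in the uniform law of large numbers of Xu and Meng, by an enlargement radius $\delta$ and a tolerance $\gamma$. For $m\ge2$, small $\delta$ and $\gamma/\sigma$, and failure probability $\alpha\le1/4$, the minimax sample size is of order
$$(\sigma/\gamma)^{p/(p-1)}\big(m\log(1/\delta)+\log(1/\alpha)\big),$$
with constants depending only on $p$. A truncated sample average approximation attains it. The lower bound holds for methods that see every sampled mapping in full, and for Lipschitz problems with a unique solution. For $m=1$, the term $m\log(1/\delta)$ is replaced by $\log\log(1/\delta)$. We also show that, for $m\ge2$, no sample size guarantees a point close to one with a small residual. Finally, we apply the results to variational inequalities and compare them with stochastic programs with equality constraints.

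*Key words:* sample average approximation; random set-valued mappings; stochastic generalized equations; sample complexity; minimax lower bounds

*MSC2020 subject classification:* Primary: 90C15, 90C33; secondary: 62C20, 49J53

## 1. Introduction.

In this paper, we study the stochastic generalized equation
$$0\in\mathbb E[\mathcal A(x,\xi)]+\mathcal N_{\mathcal X}(x).\tag{1}$$
Here $\mathcal X$ is the closed Euclidean unit ball of $\mathbb R^m$, $\mathcal N_{\mathcal X}$ is its normal cone, and $\mathcal A(\cdot,\xi)$ is an upper semicontinuous set-valued mapping. The distribution of $\xi$ is unknown, and an independent identically distributed (i.i.d.) sample $\xi^1,\dots,\xi^N$ is available. The model covers systems of equations, variational inequalities, first-order conditions of stochastic games, and weak stationarity conditions of nonsmooth stochastic programs.

The sample average approximation (SAA) method replaces the expectation in (1) by an average. To analyze it for programs with nonsmooth equality constraints, Xu and Meng [22] proved a uniform law of large numbers involving the enlargement
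$$\mathcal A_\delta(x,\xi):=\bigcup\{\mathcal A(x',\xi):x'\in\mathcal X,\ \|x'-x\|\le\delta\}.$$
Their argument leads to the inclusion
$$0\in\mathbb E[\mathcal A_\delta(x,\xi)]+\mathcal N_{\mathcal X}(x)+\gamma\mathbf B,\tag{2}$$
where $\mathbf B$ is the unit ball. We call a point $x\in\mathcal X$ satisfying (2) a *$(\delta,\gamma)$-solution*.

Uniform laws underlie much of the convergence theory of SAA for equilibrium problems; see Gürkan et al. [12], Xu [21], Ralph and Xu [15], and Chen et al. [7]. Shapiro and Xu [18] obtained a law in which the enlargement is outside the expectation. Tian and Royset [19] showed that such laws can fail when the radius is zero or shrinks quickly, and in [20] they gave structural conditions under which subdifferentials need no enlargement.

These results describe one method, and they leave open what can be done with the sample. A covering argument leads to a sample size proportional to $m\log(1/\delta)$. In neighboring problems, that cost is avoidable:

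- Convex stochastic programs can be solved even when uniform convergence fails (Shalev-Shwartz et al. [17]); see Areces et al. [1] for recent work on their stationary points.
- Monotone variational inequalities admit dimension-free bounds (Juditsky et al. [14]).
- So does approximate stationarity in nonconvex Lipschitz minimization (Cutkosky et al. [8]).

We ask whether some method can similarly avoid the cost of a uniform law for (1), and show that for $m\ge2$ none can. Suppose that the envelope of $\mathcal A$ has $p$th moment at most $\sigma^p$, where $1<p\le2$, and put $q:=p/(p-1)$. Let $N^*$ be the least sample size with which some method finds a $(\delta,\gamma)$-solution of every such problem with probability at least $1-\alpha$. Our main result is that, for small $\delta$ and $\gamma/\sigma$ and for $\alpha\le1/4$,
$$N^*\asymp\Big(\frac\sigma\gamma\Big)^{q}\times\begin{cases}m\log(1/\delta)+\log(1/\alpha),&m\ge2,\\ \log\log(1/\delta)+\log(1/\alpha),&m=1,\end{cases}\tag{3}$$
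with constants depending only on $p$. For $m\ge2$ the order is attained by SAA after unusually large observations are discarded. The lower bound allows unlimited computation and full knowledge of the integrand.

We obtain two further results. First, for $m\ge2$, no sample size guarantees a point within a small fixed distance of a point with a small residual, even for uniformly bounded mappings. Thus the form (2) admits a distribution-free guarantee, whereas the form with the enlargement outside the expectation admits none, whatever the method. Second, Lipschitz stochastic programs do admit such a guarantee. When their approximately stationary points lie in a set of diameter $\delta$, its cost grows with $1/\delta$ only as $\log\log(1/\delta)$.

The upper bounds use standard tools, and the main contribution is the lower bound for $m\ge2$. Placing a zero at the end of a long thread is an idea of Hirsch et al. [13]. Rubinstein [16] gave a version with dimension-free Euclidean constants, and Chen and Deng [6] dealt with crossings in the plane. These constructions bound the evaluations or computation needed for one mapping. They do not by themselves bound the sample size, because one observation here discloses a mapping at every point. Our new step is to erase parts of the thread in an unbiased way, so that the sample contains many false ends that no rule can distinguish from the true end.

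The paper is organized as follows. Section 2 gives definitions and a concentration estimate. Section 3 treats SAA, §4 proves the lower bounds for $m\ge2$, and §5 settles the case $m=1$. Applications and remaining questions are in §6.

## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm and $s(K,u):=\max_{a\in K}\langle a,u\rangle$ for the support function of a compact set $K$. The letter $C$ denotes an absolute constant, and $c_p,C_p$ denote positive constants depending only on $p$. Their values may change from line to line.

### 2.1. Random set-valued mappings.

The expectation of an integrably bounded random compact set $K(\xi)$ is the convex compact set with support function $\mathbb E[s(K(\xi),\cdot)]$. On a nonatomic probability space, as in [22], this is the set of expectations of measurable selections.

**Assumption 2.1.** *For every $\xi$, the mapping $\mathcal A(\cdot,\xi)$ is upper semicontinuous on $\mathcal X$, with nonempty convex compact values in $\mathbb R^m$. For every compact $K\subset\mathcal X$, the image $\mathcal A(K,\xi)$ is measurable in $\xi$. The envelope $\kappa(\xi):=\max\{\|a\|:a\in\mathcal A(\mathcal X,\xi)\}$ satisfies*
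$$\mathbb E[\kappa(\xi)^p]\le\sigma^p,\qquad 1<p\le2.\tag{4}$$

By Fatou's lemma applied to support functions, $\mathbb E[\mathcal A(\cdot,\xi)]$ is upper semicontinuous. We define the *residual*
$$\operatorname{res}(x):=\operatorname{dist}\big(0,\ \mathbb E[\mathcal A(x,\xi)]+\mathcal N_{\mathcal X}(x)\big).$$

Recall that $0\in A(x)+\mathcal N_K(x)$ has a solution whenever $K$ is convex and compact and $A$ is upper semicontinuous with nonempty convex compact values. This follows from Kakutani's theorem applied to $(x,a)\mapsto\operatorname{argmin}_{y\in K}\langle a,y\rangle\times A(x)$.

### 2.2. Methods and sample complexity.

A *problem* consists of an integrand $\mathcal A$ and a distribution of $\xi$ satisfying Assumption 2.1. A *method* returns a point of $\mathcal X$ as a measurable function of $\xi^1,\dots,\xi^N$ and an independent random seed. It may depend on the whole integrand and on $m,p,\sigma,\delta,\gamma,\alpha$, but not on the distribution.

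We denote by $N^*$ the least $N$ for which some method returns a $(\delta,\gamma)$-solution with probability at least $1-\alpha$ on every problem. Throughout,
$$0<\delta\le\delta_0,\qquad 0<\gamma\le\sigma/500,\qquad 0<\alpha\le1/4,\tag{5}$$
where $\delta_0$ is a sufficiently small absolute constant.

### 2.3. Truncated averages.

Truncation is a standard remedy for heavy tails; see Bubeck et al. [4]. For $0<\eta\le\sigma$, let
$$B_\eta:=(2\sigma^p/\eta)^{1/(p-1)},\qquad I_\eta:=\{i\le N:\kappa(\xi^i)\le B_\eta\}.$$

**Lemma 2.1.** *Let $\kappa$ satisfy (4), and let $D\subset\mathbf B$. Suppose that $g(u,\xi)$ is measurable in $\xi$, and that $g(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz on $D$ with $|g(\cdot,\xi)|\le\kappa(\xi)$. If $t>0$ and $N\ge C_p(\sigma/\eta)^q(m+t)$, then with probability at least $1-e^{-t}$,*
$$\sup_{u\in D}\Big|\frac1N\sum_{i\in I_\eta}g(u,\xi^i)-\mathbb E[g(u,\xi)]\Big|\le\eta.$$

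The proof is a standard chaining argument and is given in the appendix.

## 3. Sample average approximations.

Consider the truncated SAA problem
$$0\in\mathcal A_N(x)+\mathcal N_{\mathcal X}(x),\qquad \mathcal A_N(x):=\frac1N\sum_{i\in I_\gamma}\mathcal A(x,\xi^i),\tag{6}$$
where an empty sum is $\{0\}$. It has a solution by §2.1. The following is a finite-sample form of [22, Lemma 3.2].

**Theorem 3.1.** *Let Assumption 2.1 and (5) hold, and suppose that*
$$N\ge C_p(\sigma/\gamma)^q\big(m\log(1/\delta)+\log(1/\alpha)\big).$$
*Then, with probability at least $1-\alpha$,*
$$\mathcal A_N(x)\subset\mathbb E[\mathcal A_\delta(x,\xi)]+\gamma\mathbf B\quad\text{for all }x\in\mathcal X.$$
*On this event, every solution of (6) is a $(\delta,\gamma)$-solution.*

**Proof.** Choose a $\delta/2$-net $x_1,\dots,x_J$ of $\mathcal X$ with $J\le(5/\delta)^m$. Apply Lemma 2.1 to each function $g_j(u,\xi):=s(\mathcal A_{\delta/2}(x_j,\xi),u)$, with $\eta=\gamma$ and $t=\log(J/\alpha)$. All $J$ estimates hold with probability at least $1-\alpha$.

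If $\|x-x_j\|\le\delta/2$, then $\mathcal A(x,\xi)\subset\mathcal A_{\delta/2}(x_j,\xi)\subset\mathcal A_\delta(x,\xi)$. Hence, for every unit vector $u$,
$$s(\mathcal A_N(x),u)\le\mathbb E[g_j(u,\xi)]+\gamma\le s(\mathbb E[\mathcal A_\delta(x,\xi)],u)+\gamma.$$
This is the required inclusion. □

## 4. Lower bounds for arbitrary methods.

### 4.1. Reduction to a guessing problem.

We first separate the dependence on $\sigma/\gamma$ from the geometry.

**Definition 4.1.** An *$(M,\Lambda)$-design* consists of a random parameter $\theta$ with finitely many values, distributions $P_\theta$ on a finite set $\mathcal G$, a mapping $U:\mathcal X\times\mathcal G\to\mathbb R^m$, pairwise disjoint sets $T_t\subset\operatorname{int}\mathcal X$, and a label $t(\theta)$, with the following properties.

(a) For every $G\in\mathcal G$, the mapping $U(\cdot,G)$ is $\Lambda$-Lipschitz and $\|U(\cdot,G)\|\le21$.

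(b) The mean $V_\theta(x):=\mathbb E_{G\sim P_\theta}[U(x,G)]$ satisfies
$$\operatorname{dist}(0,V_\theta(x)+\mathcal N_{\mathcal X}(x))\ge1\quad\text{for }x\in\mathcal X\setminus T_{t(\theta)}.$$

(c) From $n$ independent draws from $P_\theta$, no rule guesses $t(\theta)$ with probability greater than $2\cdot4^n/M$. For $n=0$, the probability is also at most $1/2$. These probabilities include the randomness of $\theta$.

Given a design, put
$$\rho:=(252\gamma/\sigma)^q,$$
which is at most $1/2$ by (5). With probability $\rho$, let $\xi$ be a draw $G$ from $P_\theta$. Otherwise, let $\xi$ be a null symbol $*$. Define $\mathcal A=\{F\}$ by
$$F(x,G):=\frac{12\gamma}\rho\,U(x,G),\qquad F(x,*):=0.\tag{7}$$
The integrand does not depend on $\theta$. This rescaling of rare observations is familiar from Devroye et al. [9] and Arjevani et al. [2].

**Lemma 4.1.** *Suppose that (5) holds and $\delta\Lambda\le1/2$. Then each problem (7) satisfies Assumption 2.1, and the expected Lipschitz modulus of $F(\cdot,\xi)$ is at most $12\gamma\Lambda$. For every method there is a value of $\theta$ for which the probability of returning a $(\delta,\gamma)$-solution is at most*
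$$\min\Big\{\frac{2e^{3\rho N}}M,\ 1-\frac12e^{-2\rho N}\Big\}.\tag{8}$$

**Proof.** We have $\mathbb E[\kappa^p]\le\rho(252\gamma/\rho)^p=\sigma^p$. The bound on the expected modulus follows from (a), and $\mathbb E[F(\cdot,\xi)]=12\gamma V_\theta$.

Every element of $\mathbb E[\mathcal A_\delta(x,\xi)]$ therefore lies within $12\gamma\Lambda\delta\le6\gamma$ of $12\gamma V_\theta(x)$. A $(\delta,\gamma)$-solution thus has residual at most $7\gamma<12\gamma$, so it belongs to $T_{t(\theta)}$ by (b). A successful method consequently identifies $t(\theta)$.

The number $n$ of non-null observations is binomial with parameters $N$ and $\rho$, and is independent of $\theta$. By (c), the success probability averaged over $\theta$ is at most
$$2\,\mathbb E[4^n]/M=2(1+3\rho)^N/M.$$
It is also at most $1-\frac12(1-\rho)^N$. Since $1-\rho\ge e^{-2\rho}$, the average is bounded by (8), and so is the success probability for some $\theta$. □

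Note that success with probability $1-\alpha\ge3/4$ for every $\theta$ therefore requires
$$N\ge\frac1\rho\max\Big\{\frac13\log\frac{3M}8,\ \frac14\log\frac1\alpha\Big\}.\tag{9}$$

### 4.2. A path with erased arcs.

Let $M\ge2$. Let $(\theta_1,\dots,\theta_M)$ be a uniformly random ordering of $\{1,\dots,M\}$, and put $\theta_0:=0$. The arcs $(\theta_{l-1},\theta_l)$, $l=1,\dots,M$, form a directed path starting at $0$. A draw $G$ from $P_\theta$ is the set of arcs obtained by retaining each arc independently with probability $1/2$. It does not record the positions of the arcs along the path. The label is the last vertex, $t(\theta):=\theta_M$.

**Lemma 4.2.** *Consider any rule based on $n$ independent draws.*

(i) *It guesses $\theta_M$ with probability at most $2^{n+1}/(M+1)$, and at most $1/M$ if $n=0$.*

(ii) *If $M$ is even, it decides whether $\theta_M\le M/2$ correctly with probability at most*
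$$\frac12+\frac12\Big(\frac{2^{n+1}}{M+1}\Big)^{1/2}.$$

**Proof.** Part (i). Let $\bar G$ be the union of the draws. The likelihood of the observations is $2^{-nM}$ for every path containing $\bar G$, and zero for every other path. The posterior distribution is therefore uniform on the paths containing $\bar G$.

Let $H:=M-|\bar G|$. The observed arcs split $\{0,\dots,M\}$ into $H+1$ directed segments, where a segment may be a single vertex. One segment starts at $0$. The paths containing $\bar G$ correspond exactly to the $H!$ orderings of the other segments. Hence, if $H\ge1$, the posterior distribution of $\theta_M$ is uniform on the set $E$ of their $H$ terminal vertices.

The variable $H$ is binomial with parameters $M$ and $r:=2^{-n}$. The success probability is thus at most
$$\mathbb E\Big[\frac1{\max(H,1)}\Big]\le\mathbb E\Big[\frac2{H+1}\Big]=\frac{2\big(1-(1-r)^{M+1}\big)}{(M+1)r}\le\frac{2^{n+1}}{M+1}.\tag{10}$$
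If $n=0$, then $H=M$.

Part (ii). Given $H\ge1$, symmetry under relabeling shows that $E$ is a uniformly random $H$-element subset of $\{1,\dots,M\}$. The fraction $Y$ of its elements that are at most $M/2$ has mean $1/2$ and variance at most $1/(4H)$. The best posterior success probability is $1/2+|Y-1/2|$. Including the case $H=0$, the overall success probability is at most
$$\tfrac12+\tfrac12\mathbb E\big[\max(H,1)^{-1/2}\big].$$
Jensen's inequality and (10) give the result. □

### 4.3. Embedding the path in a vector field.

Let $m\ge2$ and $0<h\le1/4$. Put
$$k:=\max\{1,\lfloor(m-1)/2\rfloor\},$$
so that $k\ge m/4$. Take points $v_1,\dots,v_M$ in the closed unit ball of $\mathbb R^k$ centered at $(2,0,\dots,0)$, at mutual distances at least $2h$. Put $v_0:=0$ and $a_i:=(v_i,0)\in\mathbb R^{m-1}$.

Let $\mathcal G$ be the family of all possible draws in §4.2. Within any $G\in\mathcal G$, the arcs have distinct tails and distinct heads. We assign a route to each possible arc.

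**Lemma 4.3.** *There are curves $c_{ij}:[0,1]\to\mathbb R^{m-1}$ from $a_i$ to $a_j$, for $0\le i\le M$ and $1\le j\le M$, with norm at most $5$, first coordinate at most $3$, and speed at most $C/h$. They can be chosen so that, for every $G\in\mathcal G$ and $t\in[0,1]$, the open balls of radius $h$ around the points $c_{ij}(t)$, $(i,j)\in G$, are disjoint if $m\ge3$, and cover each point at most twice if $m=2$.*

**Proof.** Let $m\ge3$, so that $2k\le m-1$. Using the first $2k$ coordinates, let $c_{ij}$ traverse the three segments
$$(v_i,0)\to(v_i,v_j)\to(v_j,v_j)\to(v_j,0),$$
each in time $1/3$. Its speed is at most $9$. Two routes belonging to $G$ are at least $2h$ apart in the first block during the first and third stages, and in the second block during the second stage.

Let $m=2$. Then $a_1,\dots,a_M\in[1,3]$ and $M\le1+1/h$. Divide $[0,1]$ into equal slots numbered $0,\dots,2M$. The curve $c_{ij}$ moves from $a_i$ to $-a_j$ in slot $i$, moves from $-a_j$ to $a_j$ in slot $M+j$, and otherwise rests. Its speed is at most $6(2M+1)\le C/h$. In each slot at most one route of $G$ moves, and the resting routes are at least $2h$ apart. □

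Write points of $\mathbb R^m$ as $(\tau,z)\in\mathbb R\times\mathbb R^{m-1}$, and let $e:=(1,0)$. Define $\Phi:\mathbb R^{m-1}\to\mathbb R^m$ by $\Phi(0):=-e$ and
$$\Phi(u):=\begin{cases}\big(-\cos(\pi\|u\|),\ \sin(\pi\|u\|)\,u/\|u\|\big),&0<\|u\|\le1,\\ e,&\|u\|\ge1.\end{cases}$$
This mapping is $\pi$-Lipschitz, is smooth near $0$, and has unit norm everywhere. It equals $-e$ only at $0$. Put
$$b(z):=\Phi(z/h)-e,$$
which vanishes for $\|z\|\ge h$. We also use a reflection, a family of folding maps, and a sum of reflected terms:
$$\bar z:=(8-z_1,z_2,\dots),\qquad \varphi_s(z):=(4-|z_1-4|-s,z_2,\dots),\qquad R(z):=\sum_{j=1}^Mb(\bar z-a_j).$$

On the cylinder $Z:=[0,6]\times\{\|z\|\le8\}$, define $W(\tau,z,G)$ to be
$$\begin{cases}
\Phi\big(z/(16(1-\tau)+h\tau)\big),&0\le\tau\le1,\\[3pt]
e+b(z)+\sum_{j=1}^Mb(\varphi_{4(2-\tau)}(z)-a_j),&1\le\tau\le2,\\[3pt]
e+R(z)+(3-\tau)\sum_{i=0}^Mb(z-a_i)+2(\tau-2)\sum_{(i,j)\in G}b(z-a_i),&2\le\tau\le3,\\[3pt]
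R(z)+\prod_{(i,j)\in G}\big[e+2b(z-c_{ij}(\tau-3))\big],&3\le\tau\le4,\\[3pt]
e+R(z)+(\tau-4)\sum_{j=1}^Mb(z-a_j)+2(5-\tau)\sum_{(i,j)\in G}b(z-a_j),&4\le\tau\le5,\\[3pt]
e+\sum_{j=1}^Mb(\varphi_{4(\tau-5)}(z)-a_j),&5\le\tau\le6.
\end{cases}\tag{11}$$
For $m=2$, the product is complex multiplication in $\mathbb R^2=\mathbb C$, where $e=1$. For $m\ge3$, we define $\prod_l(e+y_l):=e+\sum_ly_l$. The two conventions agree when at most one $y_l$ is nonzero, and the empty product is $e$.

The idea behind (11) is as follows. The points at which the mean field equals $-e$ form a single thread. It enters at the bottom of $Z$ and climbs along the route of $(\theta_0,\theta_1)$. It then turns at the top, descends on the reflected side, turns again, and climbs along the route of $(\theta_1,\theta_2)$. It continues in this way and ends near $(5/2,a_{\theta_M})$. Each erased arc produces another free end in a sampled field.

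**Proposition 4.1.** *For $m\ge2$, the experiment of §4.2 can be completed to an $(M,C_1/h^2)$-design, where $C_1$ is an absolute constant and*
$$T_j=\tfrac1{20}\{(\tau,z):2<\tau<3,\ \|z-a_j\|<h\},\qquad j=1,\dots,M.$$
*Each $V_\theta$ has exactly one zero, and its Jacobian there is symmetric positive definite.*

**Proof.** *Step 1. Supports and continuity.* If $b(\varphi_s(z)-a_j)\ne0$, then $|z_1-4|<13/4-s$, and the remaining coordinates of $z$ have norm less than $5/4$. These terms therefore vanish identically for $s=4$. For $s\ge0$, they vanish wherever $b(z)\ne0$ and wherever $\|z\|=8$. No two of them are nonzero at the same point, because the $a_j$ are $2h$ apart.

For $2\le\tau\le5$, the terms of $R$ vanish unless $z_1>19/4$, and all other $b$-terms vanish unless $z_1<13/4$. All of them vanish when $\|z\|=8$. Finally,
$$b(\varphi_0(z)-a_j)=b(z-a_j)+b(\bar z-a_j).$$
These facts show that the formulas in (11) agree at $\tau=1,\dots,5$, so $W(\cdot,G)$ is continuous.

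*Step 2. Size and Lipschitz modulus.* Let $\tau\ge1$, and collect the terms that have the same center. By Step 1 and Lemma 4.3, $W$ agrees at each point with an expression of the form $e+\lambda b(\cdot)$, where $0\le\lambda\le2$. The only exception is that, for $m=2$ and $3\le\tau\le4$, it may be a product of two such expressions. Since
$$\|e+\lambda b\|\le|1-\lambda|+\lambda\le3,$$
we obtain $\|W\|\le9$.

Each of these finitely many expressions is $C/h^2$-Lipschitz on its slab. A continuous selection of finitely many $\Lambda$-Lipschitz functions on a convex set is $\Lambda$-Lipschitz, so the same bound holds for $W$ on that slab.

On the first slab, the denominator is at least $h$ and has slope at most $16$ in absolute value, while $\Phi$ is constant outside the unit ball. The modulus there is at most $C/h$. Thus $W(\cdot,G)$ is $C/h^2$-Lipschitz on $Z$.

*Step 3. The mean field.* Let $\overline W$ be the mean of $W$ under $P_\theta$. Every vertex other than $\theta_M$ is the tail of exactly one arc of the path, and every vertex other than $0$ is the head of exactly one. Hence
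$$\overline W(\tau,z)=\begin{cases}
e+R(z)+\sum_{i\ne\theta_M}b(z-a_i)+(3-\tau)b(z-a_{\theta_M}),&2\le\tau\le3,\\[3pt]
R(z)+\prod_{l=1}^M\big[e+b(z-c_{\theta_{l-1}\theta_l}(\tau-3))\big],&3\le\tau\le4,\\[3pt]
e+R(z)+\sum_{j=1}^Mb(z-a_j),&4\le\tau\le5.
\end{cases}$$
For $m=2$, the middle line uses the independence of the erasures. On the other slabs, $\overline W=W$.

Outside $20T_{\theta_M}$, the value of $\overline W$ is therefore a value of $\Phi$ or a complex product of such values. In particular, $\|\overline W\|=1$ there. Inside $20T_{\theta_M}$,
$$\overline W(\tau,z)=(\tau-2)e+(3-\tau)\Phi\big((z-a_{\theta_M})/h\big).$$
This convex combination of unit vectors vanishes only at $(5/2,a_{\theta_M})$. Its Jacobian at that point is diagonal, with entries $2,\pi/(2h),\dots,\pi/(2h)$.

*Step 4. Extension to a ball.* On the boundary of $Z$, the field $W$ is a unit vector independent of $G$, and
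$$\langle W(x,G),\nu\rangle\ge0\quad\text{for all }\nu\in\mathcal N_Z(x).\tag{12}$$
Indeed, on the bottom face its first coordinate is $-\cos(\pi\|z\|/16)\le0$. On the top face it equals $e$. On the lateral face its $z$-component is a nonnegative multiple of $z$.

Let $\Pi$ be the projection onto $Z$, and note that $0\in Z\subset10\mathbf B$. Extend $W$ to $20\mathbf B$ by
$$W(x,G):=W(\Pi x,G)+x-\Pi x.$$
The extension has norm at most $21$, and its Lipschitz modulus increases by at most $1$. By (12), it has norm at least $1$ outside $Z$. If $\|x\|=20$, then $\|W(x,G)-x\|\le11$, so $\langle W(x,G),x\rangle>0$. Adding a normal vector to $20\mathbf B$ at such a point cannot decrease the norm.

Set $U(x,G):=W(20x,G)$. We have proved (a) and (b) of Definition 4.1, and (c) follows from Lemma 4.2(i). □

### 4.4. The minimax sample size.

We can now prove the main result.

**Theorem 4.1.** *Let $m\ge2$ and $1<p\le2$, and let (5) hold.*

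(i) *For every $N$ and every method, there is a problem satisfying Assumption 2.1 on which the method returns a $(\delta,\gamma)$-solution with probability at most*
$$2\,\delta^{m/16}\exp\big(3N(252\gamma/\sigma)^q\big).$$
*The problem can be chosen to have finitely many scenarios and a single-valued Lipschitz integrand, with expected Lipschitz modulus at most $6\gamma/\delta$. It has a unique solution, which is an interior point at which the mean mapping has a positive definite Jacobian.*

(ii) *We have*
$$c_p\Big(\frac\sigma\gamma\Big)^q\Big(m\log\frac1\delta+\log\frac1\alpha\Big)\le N^*\le C_p\Big(\frac\sigma\gamma\Big)^q\Big(m\log\frac1\delta+\log\frac1\alpha\Big).$$
*The lower bound already holds for the problems described in (i).*

**Proof.** Put $h:=(2C_1\delta)^{1/2}$. For small $\delta_0$, we have $h\le1/4$ and $1/(2h)\ge\delta^{-1/4}$. Choose the points $v_j$ to be a maximal $2h$-separated subset of their unit ball. The balls of radius $2h$ around them cover that ball, so
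$$M\ge(2h)^{-k}\ge\delta^{-m/16}.$$
Proposition 4.1 gives a design with $\delta\Lambda=1/2$, and Lemma 4.1 gives part (i).

For small $\delta_0$, we also have $\log(3M/8)\ge(m/32)\log(1/\delta)$. The lower bound in (ii) now follows from (9). The upper bound is Theorem 3.1. □

Note that part (i) says more than that a fixed confidence level is unattainable. When $N$ is a sufficiently small multiple of $(\sigma/\gamma)^qm\log(1/\delta)$, every method has worst-case success probability at most $2\delta^{m/32}$.

### 4.5. Enlargement outside the expectation.

One might prefer a point within distance $\delta$ of the set $\{x:\operatorname{res}(x)\le\gamma\}$. This requirement corresponds to the enlargement of Shapiro and Xu [18], and SAA eventually meets it on each fixed problem. No method meets it uniformly.

**Theorem 4.2.** *Let $m\ge2$. For every $N$, every method, and every $\varepsilon>0$, there is a problem with a single-valued Lipschitz integrand, $\kappa\le1$, and a unique solution, for which the output $\hat x$ satisfies*
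$$\operatorname{Prob}\Big\{\operatorname{dist}\big(\hat x,\{x:\operatorname{res}(x)<1/21\}\big)\le1/100\Big\}\le\frac12+\varepsilon.$$

**Proof.** Let $M$ be even. Choose distinct points $v_j$ on the first coordinate axis, in $[1,3/2]$ for $j\le M/2$ and in $[5/2,3]$ for $j>M/2$. Take $h\le1/4$ small enough that they are $2h$ apart. Use Proposition 4.1 with $\xi=G$ and $F=U/21$.

All points with residual less than $1/21$ lie in $T_{\theta_M}$. The sets $\bigcup_{j\le M/2}T_j$ and $\bigcup_{j>M/2}T_j$ are at distance at least $(1-2h)/20\ge1/40$. A point within $1/100$ of $T_{\theta_M}$ therefore determines whether $\theta_M\le M/2$. The conclusion follows from Lemma 4.2(ii) for large $M$. □

## 5. The one-dimensional case.

On an interval, the sign of the mapping at one point indicates which side contains a solution. The same sample can then be reused at every step of a bisection. It needs to be accurate only along one deterministic sequence of points, an observation in the spirit of adaptive data analysis (Dwork et al. [10]).

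**Theorem 5.1.** *Let $m=1$ and $1<p\le2$, and let (5) hold. Then*
$$c_p\Big(\frac\sigma\gamma\Big)^q\Big(\log\log\frac1\delta+\log\frac1\alpha\Big)\le N^*\le C_p\Big(\frac\sigma\gamma\Big)^q\Big(\log\log\frac1\delta+\log\frac1\alpha\Big).$$
*The upper bound is attained by a method whose output, on the event of success, is also within $\delta$ of a point with residual at most $\gamma$.*

**Proof.** *Upper bound.* Put
$$a(x):=\mathbb E[\max\mathcal A(x,\xi)],\qquad \hat a(x):=\frac1N\sum_{i\in I_{\gamma/2}}\max\mathcal A(x,\xi^i).$$
Note that $a(x)\in\mathbb E[\mathcal A(x,\xi)]$. Starting from $[-1,1]$, perform at most $K:=\lceil\log_2(2/\delta)\rceil$ steps. At the current midpoint $x$, stop and return $x$ if $|\hat a(x)|\le\gamma/2$. Otherwise keep the left half if $\hat a(x)>0$, and the right half if $\hat a(x)<0$.

Compare this with the bisection that uses the sign of $a$, keeps the left half in case of a tie, and never stops early. Its $K$ midpoints are deterministic. By Lemma 2.1, $|\hat a-a|\le\gamma/2$ at all of them with probability at least $1-\alpha$, provided that
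$$N\ge C_p(\sigma/\gamma)^q\big(1+\log(K/\alpha)\big).$$
On this event, induction shows that the method follows the deterministic bisection until it stops. If it stops at $x$, then $\operatorname{res}(x)\le|a(x)|\le\gamma$.

If it does not stop, it ends with an interval $[l,r]$ of length at most $\delta$. Moreover, $l=-1$ or $a(l)<0$, and $r=1$ or $a(r)>0$. By §2.1, the generalized equation on $[l,r]$ has a solution $x^*$. If $x^*=l>-1$, then $\mathbb E[\mathcal A(l,\xi)]$ contains a nonnegative number and a negative number, and hence contains $0$. The case $x^*=r<1$ is symmetric. In all cases, $x^*$ solves (1).

Return the endpoint of $\mathcal X$ lying in $[l,r]$ if there is one, and return $l$ otherwise. The output $\hat x$ satisfies $|\hat x-x^*|\le\delta$ and $\mathcal N_{\mathcal X}(x^*)\subset\mathcal N_{\mathcal X}(\hat x)$, so it satisfies (2).

*Lower bound.* Let $M:=\lfloor\log_3(1/(4\delta))\rfloor$ and $\Lambda:=2\cdot3^M$. Then
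$$1/6<\delta\Lambda\le1/2.\tag{13}$$
Consider the binary tree of depth $M$ with root $[-1,1]$ in which the children of an interval are its left and right thirds. Let $\theta$ assign an independent fair direction, left or right, to each internal node. Let $t(\theta)$ be the leaf reached by following these directions, and let $T_t$ be the interior of leaf $t$. A draw $G$ lists the directions, with each one erased independently with probability $1/4$.

For each node $J$, we define from $G$ a continuous function $g_J:J\to[-1,1]$, equal to $-1$ at the left endpoint and to $1$ at the right endpoint. On a leaf, it is affine. On an internal node, there are three cases.

- If $G$ shows left, use the left child's function on the left third and the constant $1$ elsewhere.
- If $G$ shows right, use the right child's function on the right third and the constant $-1$ elsewhere.
- If the direction is erased, use both children's functions and interpolate affinely on the middle third.

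Set $U:=2g_{[-1,1]}$. Then $|U|\le2$ and $U$ is $\Lambda$-Lipschitz, which gives (a).

If the true direction at $J$ is left, then $\mathbb E[g_J]$ equals the mean of the left child's function on the left third. Elsewhere on $J$, it is at least $3/4-1/4=1/2$. The other direction is symmetric. By induction, $|V_\theta|\ge1$ outside $T_{t(\theta)}$, and $V_\theta$ is affine with slope $\Lambda$ on $T_{t(\theta)}$. Since $V_\theta(\pm1)=\pm2$, property (b) follows.

After $n$ draws, each direction remains unknown independently with probability $w:=4^{-n}$. Let $Y_d$ be the largest posterior probability of a leaf in a tree of depth $d$, and let $y_d:=\mathbb E[Y_d]$. If the direction at the root is known, $Y_d$ is distributed as $Y_{d-1}$. Otherwise it is distributed as $\frac12\max(Y',Y'')$, where $Y'$ and $Y''$ are independent copies of $Y_{d-1}$. Since $\max(Y',Y'')\le Y'+Y''-Y'Y''$,
$$y_d\le y_{d-1}-\frac w2y_{d-1}^2,\qquad\text{and hence}\qquad\frac1{y_d}\ge\frac1{y_{d-1}}+\frac w2.$$
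Thus $y_M\le2\cdot4^n/M$. For $n=0$, we have $y_M=2^{-M}\le1/2$. This proves (c).

For small $\delta_0$, we have $\log(3M/8)\ge\frac12\log\log(1/\delta)$, so (9) gives the lower bound. □

## 6. Applications.

### 6.1. Variational inequalities and games.

For Lipschitz data, the result can be stated without an enlargement.

**Corollary 6.1.** *Let $m\ge2$. Consider the problems satisfying Assumption 2.1 for which $\mathcal A=\{F\}$ and the expected Lipschitz modulus of $F(\cdot,\xi)$ is at most $L$. Suppose that $0<\gamma\le\min(\sigma/500,\delta_0L/6)$ and $0<\alpha\le1/4$. Up to constants depending only on $p$, the minimax sample size for finding a point with $\operatorname{res}(x)\le\gamma$ with probability at least $1-\alpha$ is*
$$(\sigma/\gamma)^q\big(m\log(L/\gamma)+\log(1/\alpha)\big).$$

**Proof.** With $\delta=\gamma/(2L)$, every $(\delta,\gamma/2)$-solution has residual at most $\gamma/2+L\delta=\gamma$. Theorem 3.1 gives the upper bound.

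For the lower bound, apply Theorem 4.1 with $\delta=6\gamma/L$. Its problems belong to the present class, and every point with residual at most $\gamma$ is a $(\delta,\gamma)$-solution. □

In particular, under a second moment condition and at fixed confidence, the order is $\sigma^2m\log(L/\gamma)/\gamma^2$. Neither the dimension nor the logarithm can be removed.

The lower bound also applies to two-player games in which each cost is strongly convex in the player's own variable. Let the players choose $x,y\in\mathcal X$, with respective costs
$$\tfrac12\|x-y\|^2\qquad\text{and}\qquad\tfrac12\|y-x\|^2+\mathbb E[\langle y,F(x,\xi)\rangle].$$
The Nash equilibria are the pairs $(x,x)$ for which $x$ solves (1). For the problems of Theorem 4.1, the equilibrium is unique, and locating it within distance $\delta$ yields a $(\delta,\gamma)$-solution.

### 6.2. Stochastic programs with equality constraints.

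We return to the model of Xu and Meng [22]:
$$\min_{x\in\mathcal X}\ \vartheta(x):=\mathbb E[v(x,\xi)],\qquad v(x,\xi):=f(x,y(x,\xi),\xi),\tag{14}$$
where $y(x,\xi)$ is the unique solution of $H(x,y,\xi)=0$. We assume only that $v(x,\cdot)$ is integrable and that the Lipschitz modulus $\kappa(\xi)$ of $v(\cdot,\xi)$ on $\mathcal X$ satisfies (4). Any such $v$ arises in this way, with $f=y$ and $H=y-v$.

Following Ekeland [11], consider the compact set
$$\Sigma_\gamma:=\{z\in\mathcal X:\vartheta(x)\ge\vartheta(z)-\gamma\|x-z\|\text{ for all }x\in\mathcal X\}.$$
Its points are approximately stationary. Indeed, if $v(\cdot,\xi)$ is Lipschitz near $\mathcal X$ with an integrable modulus, the sum and interchange rules of Clarke [5] give
$$0\in\partial\vartheta(z)+\mathcal N_{\mathcal X}(z)+\gamma\mathbf B\subset\mathbb E[\partial_xv(z,\xi)]+\mathcal N_{\mathcal X}(z)+\gamma\mathbf B\quad\text{for }z\in\Sigma_\gamma.$$
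Let $J$ be the least number of sets of diameter at most $\delta$ that cover $\Sigma_\gamma$. We always have $J\le(5/\delta)^m$.

**Theorem 6.1.** *Consider the programs (14) under the assumptions above, and let (5) hold.*

(i) *If*
$$N\ge C_p(\sigma/\gamma)^q\big(m+\log J+\log\log(1/\delta)+\log(1/\alpha)\big),$$
*then, with probability at least $1-\alpha$, every global minimizer over $\mathcal X$ of*
$$\vartheta_N(x):=\frac1N\sum_{i\in I_{\gamma/8}}v(x,\xi^i)$$
*lies within $\delta$ of $\Sigma_\gamma$.*

(ii) *For every $m\ge1$, any method that returns a point within $\delta$ of $\Sigma_\gamma$ with probability at least $1-\alpha$ on all such programs with $J=1$ requires*
$$N\ge c_p(\sigma/\gamma)^q\big(\log\log(1/\delta)+\log(1/\alpha)\big).$$

**Proof.** Part (i). Write $\Sigma_\gamma$ as a union of $J$ nonempty compact sets of diameter at most $\delta$, and let $z_j$ minimize $\vartheta$ on the $j$th set. Put $r_l:=2^l\delta$ for $1\le l\le\lceil\log_2(2/\delta)\rceil$. For each pair $(j,l)$, apply Lemma 2.1 with $\eta=\gamma/8$ to
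$$g(u,\xi):=\frac{v(z_j+r_lu,\xi)-v(z_j,\xi)}{r_l},\qquad D:=\{u\in\mathbf B:z_j+r_lu\in\mathcal X\}.$$
By a union bound, with probability at least $1-\alpha$,
$$\big|\vartheta_N(x)-\vartheta_N(z_j)-\vartheta(x)+\vartheta(z_j)\big|\le\gamma r_l/8\tag{15}$$
for all $j,l$ and all $x\in\mathcal X$ with $\|x-z_j\|\le r_l$.

Suppose that $\operatorname{dist}(x,\Sigma_\gamma)>\delta$, and let $z$ minimize $\vartheta+\gamma\|\cdot-x\|$ on $\mathcal X$. Then $\vartheta(z)+\gamma\|z-x\|\le\vartheta(x)$, and the triangle inequality shows that $z\in\Sigma_\gamma$. If $z$ belongs to the $j$th set, then $\delta<\|x-z_j\|\le2\|x-z\|$. Hence
$$\vartheta(x)-\vartheta(z_j)\ge\frac\gamma2\|x-z_j\|.$$
Choose $l$ with $r_l/2<\|x-z_j\|\le r_l$. By (15),
$$\vartheta_N(x)-\vartheta_N(z_j)\ge\frac\gamma4\|x-z_j\|>0.$$
Thus $x$ is not a global minimizer of $\vartheta_N$.

Part (ii). Let $F$ be the integrand (7) for the design in the proof of Theorem 5.1, and define
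$$v(x,\xi):=\int_0^{x_1}F(t,\xi)\,dt+12\gamma\|(x_2,\dots,x_m)\|.$$
Because $|U|\le2$ in that design, the Lipschitz modulus of $v$ has $L^p$ norm at most $2\sigma/21+12\gamma\le\sigma$.

Let $z\in\Sigma_\gamma$. Comparison with $(z_1,0,\dots,0)$ shows that $z_2=\dots=z_m=0$. Comparison along the first axis shows that $z_1$ has residual at most $\gamma$ in the one-dimensional problem. Hence $z_1\in T_{t(\theta)}$ and $|V_\theta(z_1)|\le1/12$. These values of $z_1$ form an interval of length $1/(6\Lambda)$, which is less than $\delta$ by (13). Thus $J=1$.

If $\hat x$ is within $\delta$ of $\Sigma_\gamma$, then $\hat x_1$ is a $(\delta,\gamma)$-solution of the one-dimensional problem. The lower bound in Theorem 5.1 therefore applies. □

Theorems 4.1 and 6.1 show what an objective function contributes. For a program, the sample size is controlled by the covering number of the approximately stationary set, together with the terms $m$ and $\log\log(1/\delta)$. For a general equation with $m\ge2$, it is governed by the covering number of the whole feasible set, even when the solution is unique.

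Two questions remain open. The first is the exact dependence on $\delta$ for programs with $m\ge2$ when $J$ is unrestricted. The second is the exact dependence on $\sigma/\gamma$ under moment conditions of order $p>2$. We also note that the lower bounds use very large finite scenario sets, so they do not exclude better rates when the dependence on $\xi$ has additional structure.

## Appendix.

**Proof of Lemma 2.1.** Write $B:=B_\eta$ and $\tilde g:=g\,\mathbf 1_{\{\kappa\le B\}}$. By (4),
$$\mathbb E[\kappa\mathbf 1_{\{\kappa>B\}}]\le\sigma^pB^{1-p}=\frac\eta2,\qquad \mathbb E[\kappa^2\mathbf 1_{\{\kappa\le B\}}]\le\sigma^pB^{2-p}=\frac{B\eta}2.$$
By the first inequality, it suffices to bound the centered sample average of $\tilde g$ by $\eta/2$, uniformly on $D$.

We use Bernstein's inequality (Boucheron et al. [3, §2.8]) in the following form. If $|Y|\le b$ and $\mathbb E[Y^2]\le w$, then the average of $N$ independent copies differs from $\mathbb E[Y]$ by more than $\sqrt{2ws/N}+bs/N$ with probability at most $2e^{-s}$.

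For $l\ge0$, let $D_l\subset D$ be a $2^{-l}$-net with $|D_l|\le3^{(l+1)m}$. For $l\ge1$, link each $u\in D_l$ to a point $u'\in D_{l-1}$ within distance $2^{1-l}$. At level $l\ge1$, consider the variables $\tilde g(u,\xi)-\tilde g(u',\xi)$. At level $0$, consider the variables $\tilde g(u,\xi)$. Each variable at level $l$ is bounded in absolute value by $2^{1-l}\kappa\mathbf 1_{\{\kappa\le B\}}$.

Take $s_l:=3(l+1)(m+t)$. Outside an event of probability at most
$$2\sum_{l\ge0}3^{(l+1)m}e^{-s_l}\le e^{-t},$$
all centered averages at every level $l$ are bounded by
$$2^{1-l}\big(\sqrt{B\eta s_l/N}+Bs_l/N\big).$$
Summing along the links and using continuity in $u$, we bound the centered average of $\tilde g$ on $D$ by
$$C\Big(\sqrt{B\eta(m+t)/N}+B(m+t)/N\Big).$$
This is at most $\eta/2$ when $N$ is a sufficiently large absolute multiple of $(B/\eta)(m+t)$. Finally, $B/\eta=2^{1/(p-1)}(\sigma/\eta)^q$. □
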